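\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\hxb}{\hat{\mathbf{x}}}
\newcommand{\hgb}{\hat{\mathbf{g}}}
\newcommand{\btheta}{{\bm\theta}}
\newcommand{\bxi}{{\bm\xi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{On the Convergence of Adversarial Training: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training runs stochastic gradient descent on a worst-case loss whose inner maximization is solved only approximately. Wang et al.\ measured the inner error by a first-order stationary condition (FOSC). Under smoothness and strong concavity, they proved that FOSC at most $\delta$ leads to a mean squared gradient norm of at most $4\sigma\sqrt{L\Delta/T}+2L_{\theta x}^2\delta/\mu$. We give a simpler, self-contained proof with the same assumptions, step size and constants. A single inequality between loss values handles the inner problem, so we need neither Danskin's theorem, nor continuity of the inner maximizer, nor Lipschitz continuity of the robust gradient. For the outer problem, we group half of the true gradient with the sampling noise and half with the attack error. The troublesome cross term then cancels, and the stated constants follow at once.
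\end{abstract}

\section{Introduction}

Small perturbations of an input can change the prediction of an otherwise accurate neural network. A standard defense is \emph{adversarial training} \citep{goodfellow,madry}, which fits the network to perturbed data. Let $S=\{(\xb_i^0,y_i)\}_{i=1}^n$ be a training set, $h_\btheta$ a network with parameters $\btheta\in\RR^p$, and $f_i(\btheta,\xb)=\ell(h_\btheta(\xb),y_i)$ the loss with label $y_i$. With $\cX_i=\{\xb\in\RR^d:\|\xb-\xb_i^0\|_\infty\le\epsilon\}$, the aim is to minimize the robust loss
\begin{equation}\label{eq:objective}
L_S(\btheta)=\frac1n\sum_{i=1}^n\bar f_i(\btheta),
\qquad
\bar f_i(\btheta)=\max_{\xb\in\cX_i}f_i(\btheta,\xb).
\end{equation}

An attack solves the \emph{inner maximization} in Eq.~\eqref{eq:objective} with some error, and this error biases the gradients of the \emph{outer minimization}. Theorem~1 of \citet{wang} quantifies the effect. Much of its proof is spent on how the worst-case input moves with $\btheta$, and on estimating the interaction between the bias and the true gradient. Both tasks can be avoided. This paper contributes the following:
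\begin{itemize}
\item We derive everything needed about the inner maximization from one inequality (Lemma~\ref{lem:key}). Maximizing it gives the differentiability of $L_S$, the formula for its gradient and the descent inequality. Symmetrizing it bounds the gradient error.
\item We treat the outer minimization with one use of $\|\mathbf a+\mathbf b\|^2\le2\|\mathbf a\|^2+2\|\mathbf b\|^2$, arranged so that the inner product of the error with the gradient cancels.
\item These two steps prove the theorem of \citet{wang}, as stated in the corrected version of December 2021, from elementary calculus.
\end{itemize}

\section{Related Work}

\subsection{Smoothness of the Robust Loss}

\textbf{Through the maximizer.} The proof of \citet{wang} adapts that of \citet{sinha}. Lemma~1 of the latter states that the inner maximizer is Lipschitz in $\btheta$, that the maximum is differentiable, and that its gradient is Lipschitz. \citet[Lemma~4.3]{lin} give a compact version of this argument, taking differentiability from the theorem of \citet{danskin}. These lemmas continue to be used in adversarial training \citep{fan} and in minimax optimization \citep[Lemma~A.1]{zhang}.

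\textbf{Through function values.} Our treatment of the inner problem has three close precedents. \citet{devolder} build quadratic upper models of a maximum from approximate inner solutions when the two variables are coupled bilinearly. Lemma~\ref{lem:key} and the completion of the square that follows it carry this type of argument over to a general coupling. Weighing quadratic growth against the Lipschitz constant of the \emph{difference} of two objectives is a standard device in perturbation analysis \citep[Chapter~4]{bonnans}. Finally, for losses convex in $\btheta$, an upper bound of the form \eqref{eq:sandwich} below is the saddle point surrogate of \citet{mairal}. There it is deduced from the smoothness of the maximum, whereas we prove it first and use it in place of smoothness.

\subsection{Stochastic Gradients with Bias}

Summing a one-step descent inequality is the usual way to analyze nonconvex stochastic gradient descent \citep{ghadimi}, and we do the same. \citet{ajalloeian} give a short general analysis for biased gradients. Their variance hypothesis concerns the gradient actually used, while that of \citet{wang} concerns the gradient under an exact attack. Section~\ref{sec:relation} explains how this affects the constants.

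\section{The Inner Maximization}

Throughout, $\|\cdot\|$ is the Euclidean norm, and each $f_i$ is differentiable in each of its two arguments. As $\cX_i$ is compact, $f_i(\btheta,\cdot)$ has a maximizer $\xb_i^*(\btheta)$ on it.

\subsection{The FOSC Criterion}

The criterion of \citet{wang} is the Frank--Wolfe gap of the inner problem at a point $\zb\in\cX_i$:
\begin{equation}\label{eq:fosc}
c_i(\btheta,\zb)=\max_{\xb\in\cX_i}\la\xb-\zb,\nabla_\xb f_i(\btheta,\zb)\ra\ \ge 0.
\end{equation}
At a maximizer, the derivative of the loss toward any other point of the convex set $\cX_i$ is nonpositive. Hence
\begin{equation}\label{eq:zero}
c_i(\btheta,\xb_i^*(\btheta))=0.
\end{equation}

\subsection{FOSC View of a Parameter Update}

The idea of the proof is that an attack computed at $\btheta$ is still a good attack at $\btheta+\vb$. If $\zb$ has zero FOSC and the loss is strongly concave, a competitor at distance $r$ from $\zb$ trails it by at least a constant times $r^2$. The update can help the competitor by at most a constant times $\|\vb\|r$. Whatever $r$ is, the net gain is $O(\|\vb\|^2)$. Up to a second-order error, the robust loss is therefore the ordinary loss at the fixed input $\zb$, and there is no need to locate the new maximizer. Lemmas~\ref{lem:key} and~\ref{lem:two} make this precise.

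\section{Dynamic Adversarial Training}

We now describe the iteration, state the theorem, and compare our proof with earlier ones.

\subsection{The Training Procedure}\label{sec:procedure}

Fix $\btheta^0$. At step $t$, a mini-batch $\cB_t$ is drawn, and for each $i\in\cB_t$ an attack returns a point $\hxb_i^t\in\cX_i$ with $c_i(\btheta^t,\hxb_i^t)\le\delta$. The parameters are then updated by
\begin{equation}\label{eq:update}
\btheta^{t+1}=\btheta^t-\eta\hgb^t,
\qquad
\hgb^t=\frac1{|\cB_t|}\sum_{i\in\cB_t}\nabla_\btheta f_i(\btheta^t,\hxb_i^t).
\end{equation}
This is the form in which \citet{wang} analyze their Algorithm~1, whose attack is projected sign-gradient ascent with a FOSC stopping rule. As in their proof, $t$ counts parameter updates, and the tolerance $\delta$ is a hypothesis on the points returned. The attack may be randomized and may depend on the batch and on the past.

\subsection{Convergence Analysis}

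Let $\EE_t$ denote expectation conditional on everything before $\cB_t$ is drawn, and let
\[
\gb^t=\frac1{|\cB_t|}\sum_{i\in\cB_t}\nabla_\btheta f_i(\btheta^t,\xb_i^*(\btheta^t))
\]
be the gradient that an exact attack would give. The three assumptions are those of \citet{wang}, and all constants in them are positive.

\begin{assumption}\label{as:lip}
For all $i$, all $\btheta,\btheta'\in\RR^p$ and all $\xb,\zb\in\cX_i$,
\begin{align*}
\|\nabla_\btheta f_i(\btheta,\xb)-\nabla_\btheta f_i(\btheta',\xb)\|&\le L_{\theta\theta}\|\btheta-\btheta'\|,\\
\|\nabla_\btheta f_i(\btheta,\xb)-\nabla_\btheta f_i(\btheta,\zb)\|&\le L_{\theta x}\|\xb-\zb\|,\\
\|\nabla_\xb f_i(\btheta,\xb)-\nabla_\xb f_i(\btheta',\xb)\|&\le L_{x\theta}\|\btheta-\btheta'\|.
\end{align*}
\end{assumption}

\begin{assumption}\label{as:concave}
For all $i$, all $\btheta\in\RR^p$ and all $\xb,\zb\in\cX_i$,
\[
f_i(\btheta,\xb)\le f_i(\btheta,\zb)+\la\nabla_\xb f_i(\btheta,\zb),\xb-\zb\ra-\frac\mu2\|\xb-\zb\|^2.
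\]
\end{assumption}

These two assumptions imply that $L_S$ is differentiable (Lemma~\ref{lem:two}), so the next one is meaningful. Its first half, unbiased sampling, is part of the setup in \citet{wang}.

\begin{assumption}\label{as:var}
For all $t$, $\EE_t[\gb^t]=\nabla L_S(\btheta^t)$ and $\EE_t\|\gb^t-\nabla L_S(\btheta^t)\|^2\le\sigma^2$.
\end{assumption}

\begin{theorem}[\citealp{wang}]\label{thm:main}
Put $L=L_{\theta x}L_{x\theta}/\mu+L_{\theta\theta}$ and $\Delta=L_S(\btheta^0)-\inf_\btheta L_S(\btheta)$. Under Assumptions~\ref{as:lip}--\ref{as:var}, for every positive integer $T\ge\Delta L/\sigma^2$, the procedure of Section~\ref{sec:procedure} with $\eta=\sqrt{\Delta/(TL\sigma^2)}$ obeys
\[
\frac1T\sum_{t=0}^{T-1}\EE\|\nabla L_S(\btheta^t)\|^2\le4\sigma\sqrt{\frac{L\Delta}{T}}+\frac{2L_{\theta x}^2\delta}{\mu}.
\]
\end{theorem}

Appendix~\ref{app:proof} contains the whole proof. The first term is the usual rate of stochastic gradient descent, and the second is the cost of an inexact attack.

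\subsection{Relation to Earlier Proofs}\label{sec:relation}

The earlier proofs that we know for this setting all pass through the Lipschitz continuity of the maximizer. Table~\ref{tab:compare} lists the steps of that route and what replaces them. One step is essentially unchanged: Lemma~\ref{lem:two}(b) is Lemma~2 of \citet{wang}, and their monotonicity argument appears here as the case $\vb=\mathbf 0$ of Lemma~\ref{lem:key}.

\begin{table}[ht]
\centering\small
\caption{Steps in the two proofs. \citet{wang} use the gradient formula without proving it; see \citet{sinha} or \citet{lin} for that step.}
\label{tab:compare}
\vspace{4pt}
\begin{tabular}{lll}
\toprule
Step & Earlier route & This paper\\
\midrule
$\xb_i^*$ is Lipschitz & optimality conditions at two parameters & not needed\\
$\nabla L_S$ is Lipschitz & previous row and gradient formula & not needed\\
Gradient formula & Danskin-type theorem & maximize \eqref{eq:key}\\
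Descent inequality & Lipschitz continuity of $\nabla L_S$ & the same estimate\\
Gradient error & strong monotonicity & symmetrize \eqref{eq:key}\\
Error--gradient cross term & re-expansion and Young's inequality & cancels in \eqref{eq:split}\\
\bottomrule
\end{tabular}
\end{table}

Quoting the general theory of biased gradients would leave the first five rows in place. Nor does it directly give the stated constants. For bias at most $b$ and variance at most $s^2$, \citet{ajalloeian} obtain the bound $2\Delta/(\eta T)+L\eta s^2+b^2$. Here $b=L_{\theta x}\sqrt{\delta/\mu}$, and since the attack error may be correlated with the batch, the available variance bound is $s=\sigma+b$. At $L\eta=1$ this gives $3\sigma^2+2\sigma b+2b^2$, which exceeds the bound $4\sigma^2+2b^2$ of Theorem~\ref{thm:main} when $b>\sigma/2$.

\section{Discussion and Conclusion}

We have reproved the FOSC convergence guarantee from one inequality for the attack and one splitting of the update. The theorem is due to \citet{wang}, and our contribution is the shorter route to it. The proof uses only that each $\cX_i$ is compact and convex, so it covers other perturbation sets without change. It still relies on strong concavity in the input, and it makes no claim about networks for which that assumption fails.

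\begin{thebibliography}{99}
\small

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian}
A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem[Bonnans and Shapiro(2000)]{bonnans}
J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem[Danskin(1967)]{danskin}
J.~M. Danskin. \emph{The Theory of Max-Min and its Application to Weapons Allocation Problems}. Springer, 1967.

\bibitem[Devolder et~al.(2014)]{devolder}
O.~Devolder, F.~Glineur, and Yu.~Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Mathematical Programming}, 146:37--75, 2014.

\bibitem[Fan and Li(2020)]{fan}
J.~Fan and W.~Li. Adversarial training and provable robustness: A tale of two objectives. arXiv:2008.06081, 2020.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4):2341--2368, 2013.

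\bibitem[Goodfellow et~al.(2015)]{goodfellow}
I.~J. Goodfellow, J.~Shlens, and C.~Szegedy. Explaining and harnessing adversarial examples. In \emph{ICLR}, 2015.

\bibitem[Lin et~al.(2020)]{lin}
T.~Lin, C.~Jin, and M.~I. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. In \emph{ICML}, 2020. arXiv:1906.00331.

\bibitem[Madry et~al.(2018)]{madry}
A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, and A.~Vladu. Towards deep learning models resistant to adversarial attacks. In \emph{ICLR}, 2018.

\bibitem[Mairal(2013)]{mairal}
J.~Mairal. Optimization with first-order surrogate functions. In \emph{ICML}, 2013. arXiv:1305.3120.

\bibitem[Sinha et~al.(2017)]{sinha}
A.~Sinha, H.~Namkoong, R.~Volpi, and J.~Duchi. Certifying some distributional robustness with principled adversarial training. arXiv:1710.10571, 2017. Conference version in \emph{ICLR}, 2018.

\bibitem[Wang et~al.(2019)]{wang}
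Y.~Wang, X.~Ma, J.~Bailey, J.~Yi, B.~Zhou, and Q.~Gu. On the convergence and robustness of adversarial training. In \emph{ICML}, 2019. Corrected version: arXiv:2112.08304, December 2021.

\bibitem[Zhang et~al.(2026)]{zhang}
S.~Zhang, Q.~Wu, and J.~Yang. Tight lower bounds for stochastic nonconvex-strongly-concave minimax optimization. arXiv:2609.35206, 2026.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

We start with the basic inequality and its two consequences. Both lemmas concern a single training example, so we drop the index $i$. Write $M=\sqrt{L_{\theta x}L_{x\theta}}$, so that $L=M^2/\mu+L_{\theta\theta}$.

\begin{lemma}\label{lem:key}
Let Assumptions~\ref{as:lip} and~\ref{as:concave} hold. For $\btheta,\vb\in\RR^p$ and $\xb,\zb\in\cX$, with $r=\|\xb-\zb\|$,
\begin{equation}\label{eq:key}
f(\btheta+\vb,\xb)-f(\btheta+\vb,\zb)\le c(\btheta,\zb)+M\|\vb\|r-\frac\mu2r^2.
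\end{equation}
\end{lemma}

\begin{proof}
For $\vb=\mathbf 0$, this is Assumption~\ref{as:concave} together with the definition \eqref{eq:fosc}. Passing from $\mathbf 0$ to $\vb$ adds to the left side the quantity
\[
D=f(\btheta+\vb,\xb)-f(\btheta+\vb,\zb)-f(\btheta,\xb)+f(\btheta,\zb).
\]
This is the increment from $\btheta$ to $\btheta+\vb$ of $f(\cdot,\xb)-f(\cdot,\zb)$, whose gradient has norm at most $L_{\theta x}r$. It is also the increment from $\zb$ to $\xb$ of $f(\btheta+\vb,\cdot)-f(\btheta,\cdot)$, whose gradient has norm at most $L_{x\theta}\|\vb\|$ on the convex set $\cX$. By the mean value theorem, $D\le\min\{L_{\theta x},L_{x\theta}\}\|\vb\|r\le M\|\vb\|r$.
\end{proof}

\begin{lemma}\label{lem:two}
Let Assumptions~\ref{as:lip} and~\ref{as:concave} hold, and let $\xb^*$ maximize $f(\btheta,\cdot)$ on $\cX$.
\begin{itemize}
\item[(a)] For all $\vb\in\RR^p$,
\[
\big|\bar f(\btheta+\vb)-\bar f(\btheta)-\la\nabla_\btheta f(\btheta,\xb^*),\vb\ra\big|\le\frac L2\|\vb\|^2.
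\]
In particular, $\bar f$ is differentiable at $\btheta$, with gradient $\nabla_\btheta f(\btheta,\xb^*)$.
\item[(b)] If $\hxb\in\cX$ and $c(\btheta,\hxb)\le\delta$, then $\|\nabla_\btheta f(\btheta,\hxb)-\nabla_\btheta f(\btheta,\xb^*)\|\le L_{\theta x}\sqrt{\delta/\mu}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $\zb=\xb^*$ in \eqref{eq:key}. By \eqref{eq:zero}, the right side is $M\|\vb\|r-\mu r^2/2$, which is at most $M^2\|\vb\|^2/(2\mu)$ for every $r$. Maximizing over $\xb$ gives
\begin{equation}\label{eq:sandwich}
0\le\bar f(\btheta+\vb)-f(\btheta+\vb,\xb^*)\le\frac{M^2}{2\mu}\|\vb\|^2.
\end{equation}
Since $f(\cdot,\xb^*)$ has an $L_{\theta\theta}$-Lipschitz gradient, $f(\btheta+\vb,\xb^*)$ differs from its linearization $\bar f(\btheta)+\la\nabla_\btheta f(\btheta,\xb^*),\vb\ra$ by at most $\int_0^1L_{\theta\theta}s\|\vb\|^2\,ds=L_{\theta\theta}\|\vb\|^2/2$. The two errors add up to $L\|\vb\|^2/2$.

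(b) Add \eqref{eq:key} with $\vb=\mathbf 0$ for the pairs $(\hxb,\xb^*)$ and $(\xb^*,\hxb)$. The left sides cancel, and \eqref{eq:zero} leaves $\mu\|\hxb-\xb^*\|^2\le\delta$. Now apply the second line of Assumption~\ref{as:lip}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\Delta=0$, the iterates stay at a minimizer of $L_S$, where the gradient vanishes. Otherwise $0<L\eta=\sqrt{L\Delta/(T\sigma^2)}\le1$.

Fix $t$. Let $\Gb=\nabla L_S(\btheta^t)$, let $\bxi=\gb^t-\Gb$ be the sampling noise, and let $\eb=\hgb^t-\gb^t$ be the attack error. Averaging Lemma~\ref{lem:two}(b) over the batch gives $\|\eb\|^2\le L_{\theta x}^2\delta/\mu$. Split the update direction as
\[
\hgb^t=\big(\tfrac12\Gb+\bxi\big)+\big(\tfrac12\Gb+\eb\big).
\]
Lemma~\ref{lem:two}(a) with $\vb=-\eta\hgb^t$, averaged over all $n$ examples, yields
\begin{align}
\frac{L_S(\btheta^{t+1})-L_S(\btheta^t)}{\eta}
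&\le-\la\Gb,\hgb^t\ra+\frac{L\eta}2\|\hgb^t\|^2\notag\\
&\le-\la\Gb,\Gb+\bxi+\eb\ra+L\eta\big\|\tfrac12\Gb+\bxi\big\|^2+\big\|\tfrac12\Gb+\eb\big\|^2,\label{eq:split}
\end{align}
where the second line uses $\|\mathbf a+\mathbf b\|^2\le2\|\mathbf a\|^2+2\|\mathbf b\|^2$ and $L\eta\le1$. Expand the squares. The two terms in $\la\Gb,\eb\ra$ cancel, the terms in $\la\Gb,\bxi\ra$ have conditional mean zero, and the coefficient of $\|\Gb\|^2$ is $-1+L\eta/4+1/4\le-1/2$. By Assumption~\ref{as:var},
\[
\frac{\EE_t[L_S(\btheta^{t+1})]-L_S(\btheta^t)}{\eta}\le-\frac12\|\nabla L_S(\btheta^t)\|^2+L\eta\sigma^2+\frac{L_{\theta x}^2\delta}{\mu}.
\]
Take total expectations. They are finite because, by Assumption~\ref{as:lip} and compactness of the $\cX_i$, finitely many steps of \eqref{eq:update} stay in a fixed bounded set. Averaging over $t=0,\dots,T-1$ and using $L_S(\btheta^0)-L_S(\btheta^T)\le\Delta$, we get
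\[
\frac1T\sum_{t=0}^{T-1}\EE\|\nabla L_S(\btheta^t)\|^2
\le\frac{2\Delta}{\eta T}+2L\eta\sigma^2+\frac{2L_{\theta x}^2\delta}{\mu}
=4\sigma\sqrt{\frac{L\Delta}{T}}+\frac{2L_{\theta x}^2\delta}{\mu}.\qedhere
\]
\end{proof}

\end{document}
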